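# Sharp Limits of Quadratic Contraction Certificates for Discrete-time Stochastic Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine what the mean-square contraction inequality of Kawano and Hosoe can certify for systems that are $C^1$ in the state and driven by a general stochastic process. If its quadratic form may depend on the history of the trajectory, the inequality is solvable at a given rate exactly when the incremental second-moment estimate holds at that rate for all bounded stopping times. In dimension $n$, the best certified overshoot exceeds the stopping-time overshoot by the worst-case factor $(1+o(1))\sqrt{n/(2\log n)}$. Deterministic systems have no such loss. If the metric must also stay uniformly bounded, the worst-case factor is $2n-1$. Under the usual fixed-time estimate with overshoot $a$ and rate $\lambda$, the worst-case optimal condition number at a rate $\mu\in(\lambda,1)$ is exactly $\max\{1,(a^2-1)\lambda^2/(\mu^2-\lambda^2)\}$. A planar i.i.d. example shows that dependence on the history cannot be dropped.

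## I. Introduction

Contraction theory proves that trajectories approach each other by finding a metric that decreases along the variational system [2], [3]. For deterministic discrete-time systems, such a metric characterizes uniform incremental exponential stability (UIES) [4]. Building on the linear theory in [5], Kawano and Hosoe [1] extended this approach to systems driven by an arbitrary stochastic process. Their matrix inequality implies UIES in the first moment for a Riemannian distance. For the Euclidean distance, it is equivalent to UIES in the second moment.

That equivalence does not preserve the constants. Starting from overshoot $a$ and rate $\lambda$, the converse proof in [1] returns a slower rate $\mu$ and the overshoot $a\mu/(\mu-\lambda)$. In this paper, we ask how far both directions can be improved.

The first main result is that the inequality certifies a stronger property, namely the second-moment estimate at every bounded stopping time. Conversely, this property yields a uniformly bounded, history-dependent metric at the same rate. The second main result is the accuracy of the method. Even if the metric is bounded above only at the initial time, the certified overshoot can be too large by a factor asymptotic to $\sqrt{n/(2\log n)}$, and this is sharp including the leading constant. With a uniform upper bound, the sharp factor is $2n-1$. We also find the best possible constant in the converse theorem of [1] under its fixed-time hypothesis.

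Among related works, [6] characterizes moment contraction of Itô equations with overshoot one in a prescribed Finsler distance, but does not produce quadratic metrics from estimates with overshoot. For deterministic cocycles, a continuous Riemannian norm need not attain the optimal rate [7]. For a single deterministic matrix, quadratic bounds are compared with transient peaks in [8], [9]. The factor $2n-1$ already occurs in the impulse-response example with widely separated time scales in [8], which Proposition 5.2 adapts.

Our converse theorems are matrix versions of the Snell envelope [10]. The scalar construction takes maxima, which do not exist in the order of symmetric matrices. We instead convert a dual semidefinite solution into randomized stopping rules, and the difficulty is that these rules must not look ahead. One conversion borrows the simulation of a quantum measurement by a random vector [11], [12] and the truncation used in online contention resolution [13]. The other is motivated by the bound on the peak gain in terms of Hankel singular values [14].

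Section II fixes the setting and reviews [1]. Section III defines the stability notion and the certificates. Section IV gives the stability conditions, and Section V gives matching lower bounds. Section VI concludes. The proofs are collected in the appendices.

*Notation.* The order of symmetric matrices is $\preceq$. The Euclidean, spectral, and nuclear norms are $|\cdot|$, $\|\cdot\|$, and $\|\cdot\|_*$. Relations between random variables hold almost surely. Expectations of positive semidefinite matrices are understood through their quadratic forms. Logarithms are natural.

## II. Review of Contraction Conditions

Consider
$$x_{k+1}=f_k(x_k,\xi_k),\qquad x_k\in\mathbb R^n,\quad k\in\mathbb Z, \tag{1}$$
where $\xi_k$ takes values in a Borel set $\Xi\subset\mathbb R^m$.

**Standing Assumption 2.1.** Each $f_k$ is Borel, and is of class $C^1$ in $x$. The law of $\xi_k$ given $(\xi_i)_{i<k}$ is specified by a Borel probability kernel. ◁

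The process may have arbitrary dependence. The piecewise continuous maps admitted in [1] are not considered here.

An *initial condition* consists of a time $k_0$, a state $x_{k_0}$, and a past $\hat\xi=(\xi_i)_{i<k_0}$. It determines an expectation $\mathbb E_0$. Let $\mathcal G_k=\sigma(\xi_{k_0},\dots,\xi_{k-1})$, so that $\mathcal G_{k_0}$ is trivial. Adaptedness and stopping times refer to this filtration. The variational system has the matrices
$$J_k=\frac{\partial f_k}{\partial x}(x_k,\xi_k),\qquad \Phi_{k,j}=J_{k-1}\cdots J_j,\qquad \Phi_{j,j}=I.$$
Fix a continuous function $\hat P(x)\succ0$, and let $d$ be its Riemannian distance. Completeness is not needed.

**Definition 2.2.** Let $a\ge1$ and $\lambda\in(0,1)$. The system is *UIES in the second moment with $(a,\lambda)$* if
$$\mathbb E_0\big[\lambda^{-2(\tau-k_0)}d^2(x'_\tau,x''_\tau)\big]\le a^2d^2(x'_{k_0},x''_{k_0}) \tag{2}$$
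for all $k_0,\hat\xi,x'_{k_0},x''_{k_0}$ and all deterministic times $\tau\ge k_0$. Both trajectories are driven by the same process. ◁

Along a trajectory, the condition of [1, Theorem 4.1] reads, after scaling,
$$\hat P(x_k)\preceq P_k\preceq\kappa^2\hat P(x_k),\qquad
\mathbb E_0[J_k^\top P_{k+1}J_k\mid\mathcal G_k]\preceq\lambda^2P_k. \tag{3}$$
Here $\kappa$ is the ratio $c_2/c_1$ of [1], and we call $\kappa^2$ the condition number. The matrices in [1] have the form
$$P_k=\mathbb E_0[P(k,x_k,\xi_k,\xi_{k+1},\dots)\mid\mathcal G_k] \tag{4}$$
for a single function $P$. For $\hat P=I$, [1, Theorem 4.3] states that (3)–(4) are solvable with some constants if and only if Definition 2.2 holds with some constants.

## III. Problem Formulations

**Definition 3.1.** The system is *UIES at stopping times with $(a,\lambda)$* if (2) holds for all $k_0,\hat\xi,x'_{k_0},x''_{k_0}$ and all bounded stopping times $\tau\ge k_0$. ◁

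This notion controls the whole time axis. By taking first passage times, the probability that $d(x'_k,x''_k)$ ever exceeds $t\lambda^{k-k_0}d(x'_{k_0},x''_{k_0})$ is at most $a^2/t^2$.

We compare it with two successive relaxations of (3)–(4).

**Definition 3.2.** An *adapted metric with $(\kappa,\lambda)$* assigns to each initial condition an adapted sequence $(P_k)_{k\ge k_0}$ satisfying (3). ◁

**Definition 3.3.** A *quadratic certificate with $(\kappa,\lambda)$* assigns to each initial condition an adapted sequence of symmetric matrices $(W_k)_{k\ge k_0}$ satisfying
$$W_k\succeq\Phi_{k,k_0}^\top\hat P(x_k)\Phi_{k,k_0},\quad
\mathbb E_0[W_{k+1}\mid\mathcal G_k]\preceq\lambda^2W_k,\quad
W_{k_0}\preceq\kappa^2\hat P(x_{k_0}). \tag{5}$$
◁

An adapted metric gives the certificate $W_k=\Phi_{k,k_0}^\top P_k\Phi_{k,k_0}$. When the Jacobians are invertible, (5) is (3) with the upper bound imposed only at time $k_0$. This is all that the sufficiency proof in [1] uses. A lower bound for quadratic certificates therefore applies to every metric considered in [1].

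## IV. Incremental Stability Conditions

### A. At Stopping Times

We begin by strengthening the conclusion of [1, Theorem 4.1] from the first moment at fixed times to the second moment at stopping times.

**Theorem 4.1.** If (1) has a quadratic certificate with $(\kappa,\lambda)$, then it is UIES at stopping times with $(\kappa,\lambda)$. ◁

Let $C_n$ be the infimum of the numbers $C$ with the following property: for every process and every $\hat P$, each system on $\mathbb R^n$ that is UIES at stopping times with $(a,\lambda)$ has a quadratic certificate with $(Ca,\lambda)$.

**Theorem 4.2.** As $n\to\infty$,
$$C_n=(1+o(1))\sqrt{\frac{n}{2\log n}}.$$
The lower bound already holds for linear systems with temporally independent coefficients and the Euclidean distance. ◁

This loss is caused by randomness. For a deterministic system, Lemma A.1 shows that $W_k=a^2\lambda^{2(k-k_0)}\hat P(x_{k_0})$ is a certificate with $\kappa=a$.

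The upper bound can also be kept at all times without changing the rate.

**Theorem 4.3.** If (1) is UIES at stopping times with $(a,\lambda)$, then it has an adapted metric with $((2n-1)a,\lambda)$. Consequently, for each fixed $\lambda$, the following are equivalent:

1. The system is UIES at stopping times with $(a,\lambda)$ for some $a$.
2. It has a quadratic certificate with $(\kappa,\lambda)$ for some $\kappa$.
3. It has an adapted metric with $(\kappa,\lambda)$ for some $\kappa$. ◁

The Jacobians may be singular or unbounded, and no bound along individual sample paths is assumed. For finite-mode systems with injective modes, the metrics for different initial conditions can be made consistent.

**Corollary 4.4.** In Theorem 4.3, suppose also that $\Xi$ is finite and each $f_k(\cdot,j)$ is injective. Then $P_k$ can be chosen as a single function of $(k,x_k,(\xi_i)_{i<k})$. No regularity of this function is asserted. ◁

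### B. At Fixed Times

Under the fixed-time hypothesis, the converse theorem of [1] improves as follows.

**Theorem 4.5.** Suppose that (1) is UIES in the second moment with $(a,\lambda)$, and let $\mu\in(\lambda,1)$. Then it has an adapted metric of the form (4) with $(\kappa,\mu)$, where
$$\kappa^2=\max\Big\{1,\ \frac{(a^2-1)\lambda^2}{\mu^2-\lambda^2}\Big\}. \tag{6}$$
◁

## V. Examples and Lower Bounds

All systems in this section are linear, and $\hat P=I$.

### A. Dependence on the Dimension

Let $m_n=\mathbb E\max_{i\le n}g_i^2$ for independent standard normal variables $g_i$. The tail bound $\mathbb P(g_i^2>t)\le2e^{-t/2}$ gives $m_n\le t+4ne^{-t/2}$, and hence $m_n\le2\log(2n)+2$.

Fix $a>1$ and put $\beta^2=(a^2-1)/m_n$. Let $O_1,\dots,O_n$ be independent, with $O_l$ Haar distributed on the orthogonal group of $\mathbb R^l$. Set
$$D_1=\beta,\qquad D_l=\operatorname{diag}\Big(\sqrt{\tfrac{l}{l-1}}\,I_{l-1},\ \beta\sqrt l\Big)\quad(l\ge2).$$
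Consider $x_{k+1}=\lambda\xi_kx_k$, where
$$\xi_k=\operatorname{diag}(D_{n-k}O_{n-k},\,0_{k\times k})\quad(0\le k<n), \tag{7}$$
and $\xi_k=0$ at all other times. Each step rotates the remaining coordinates and amplifies the last one, which the next step erases.

**Theorem 5.1.** The system (7) is UIES at stopping times with $(a,\lambda)$. Every quadratic certificate for it with $(\kappa,\lambda)$ satisfies
$$\kappa^2\ge\frac{(a^2-1)n}{m_n}\ge\frac{(a^2-1)n}{2\log(2n)+2}.$$
◁

In particular, as $n$ grows, the true overshoot can tend to one while every certified overshoot tends to infinity. For adapted metrics, the worst case needs no noise.

**Proposition 5.2.** For every $n$ and $C<2n-1$, some deterministic linear system of period two on $\mathbb R^n$ is UIES at stopping times with some $(a,\lambda)$ but has no adapted metric with $(Ca,\lambda)$. ◁

### B. Dependence on the Rate and on the History

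Fix $a>1$. Let $\xi$ be the Markov chain on $\{1,2,3\}$ that moves from $2$ to $3$, and from either of $1,3$ to each of $1,2$ with probability $1/2$. Consider the scalar system
$$f(x,1)=\sqrt2\,\lambda x,\qquad f(x,2)=\sqrt{2(a^2-1)}\,\lambda x,\qquad f(x,3)=0. \tag{8}$$

**Proposition 5.3.** The system (8) is UIES in the second moment with $(a,\lambda)$. For $\mu\in(\lambda,1)$, every quadratic certificate with $(\kappa,\mu)$ has $\kappa^2$ at least the value in (6). There is no certificate at rate $\lambda$. ◁

Thus Theorem 4.5 is exact, and fixed times cannot replace stopping times in Theorem 4.3. Next, let $\xi_k$ be i.i.d. uniform signs, and consider
$$x_{k+1}=\lambda\begin{bmatrix}1&0\\ \sqrt{a^2-1}\,\xi_k&0\end{bmatrix}x_k. \tag{9}$$

**Proposition 5.4.** The system (9) has an adapted metric with $(3a,\lambda)$. For $\mu\in(\lambda,1)$, every metric of the form (4) with $(\kappa,\mu)$ has $\kappa^2$ at least the value in (6). There is no metric of the form (4) at rate $\lambda$. ◁

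Hence Theorem 4.3 fails within the form (4). Remembering the past can be necessary even when the past carries no information about the future noise.

## VI. Conclusion

Once the metric may depend on the history, the contraction inequality of [1] characterizes second-moment stability at stopping times with no loss of rate. The worst-case loss in overshoot is asymptotic to $\sqrt{n/(2\log n)}$ for quadratic certificates and equals $2n-1$ for uniformly bounded metrics. From a fixed-time estimate, (6) is the best possible converse. The exact value of $C_n$ for each $n\ge2$ is not determined here.

## Appendix A: Auxiliary Analysis and Proof of Theorem 4.1

The first lemma follows the path and limit arguments of [1], with Minkowski's inequality retaining the second moment.

**Lemma A.1.** Fix $k_0$, $\hat\xi$, and a bounded stopping time $\tau$. Then (2) holds for all pairs of initial states if and only if, for every $x_{k_0}$,
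$$\mathbb E_0\big[\lambda^{-2(\tau-k_0)}\Phi_{\tau,k_0}^\top\hat P(x_\tau)\Phi_{\tau,k_0}\big]\preceq a^2\hat P(x_{k_0}). \tag{10}$$

*Proof.* Since $\hat P$ is continuous, every $C^1$ curve $c$ satisfies $d^2(c(\epsilon),c(0))/\epsilon^2\to\dot c(0)^\top\hat P(c(0))\dot c(0)$. Apply (2) to $x_{k_0}$ and $x_{k_0}+\epsilon y$, divide by $\epsilon^2$, and use Fatou's lemma. This gives (10).

Conversely, join the initial states by a piecewise $C^1$ path. The length of its image at time $\tau$ bounds $d(x'_\tau,x''_\tau)$. By Minkowski's integral inequality and (10), the $L^2$ norm of $\lambda^{-(\tau-k_0)}$ times this length is at most $a$ times the initial length. Take the infimum over paths. ∎

*Proof of Theorem 4.1.* The sequence $\lambda^{-2(k-k_0)}W_k$ is a positive semidefinite supermartingale. Optional stopping and (5) give (10) with $a=\kappa$. ∎

For the converse theorems, fix an initial condition, shift time so that $k_0=0$, and write $\mathbb E$ for $\mathbb E_0$. Put
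$$A_k=\lambda^{-1}\hat P(x_{k+1})^{1/2}J_k\hat P(x_k)^{-1/2},\qquad A_{k,j}=A_{k-1}\cdots A_j.$$
The matrix $A_k$ is $\mathcal G_{k+1}$-measurable. After $\xi_0,\dots,\xi_{j-1}$ are frozen, a stopping time $\tau\ge j$ becomes a stopping time for the system restarted at $j$. By Lemma A.1, UIES at stopping times therefore implies
$$\mathbb E[A_{\tau,j}^\top A_{\tau,j}\mid\mathcal G_j]\preceq a^2I \tag{11}$$
for all $j\ge0$ and all bounded stopping times $\tau\ge j$.

We need the randomized version of (11). If $p_j,\dots,p_N\ge0$ are adapted and have sum at most one, then
$$\mathbb E\Big[\sum_{k=j}^Np_kA_{k,j}^\top A_{k,j}\Bigm|\mathcal G_j\Big]\preceq a^2I. \tag{12}$$
Indeed, let $\tau_r$ be the first $k$ with $p_j+\dots+p_k>r$, or $N$ if there is none. The set of $r\in(0,1)$ with $\tau_r=k$ has length at least $p_k$. Integrating (11) over $r$ gives (12).

## Appendix B: Proof of Theorem 4.2

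Let $g$ be an auxiliary standard Gaussian vector in $\mathbb R^n$, with expectation $\mathbb E_g$.

**Lemma B.1.** Fix $\eta\in(0,1)$ and put $\gamma=(1-\eta)^3\,2\log n/n$. The following holds for all $n\ge n_0(\eta)$ and all $N$. If $B_0,\dots,B_N\succeq0$ and $\sum_kB_k\preceq I$, then there are $p_k(g)\ge0$ with
$$\sum_kp_k(g)\le1,\qquad \mathbb E_g[p_k(g)gg^\top]\succeq\gamma B_k.$$
Moreover, $p_k$ is a Borel function of $(g,B_0,\dots,B_k)$.

*Proof.* (Step 1) Choose Borel spectral decompositions $B_k=\sum_ie_{ki}u_{ki}u_{ki}^\top$ with $|u_{ki}|=1$. Put
$$\psi(t)=\mathbb P(|g_1|\ge t),\qquad R_t(g)=\sum_{k,i}e_{ki}\mathbf 1\{|u_{ki}^\top g|\ge t\}.$$
The indicator of $\{|s|\ge t\}$ is even, so its Hermite expansion has only even terms. By Mehler's formula, the indicators belonging to unit vectors $u,u'$ have covariance at most $(u^\top u')^2\psi(t)$. Both $\operatorname{tr}\sum_kB_k$ and $\operatorname{tr}[(\sum_kB_k)^2]$ are at most $n$. Hence
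$$\mathbb E_gR_t\le n\psi(t),\qquad \operatorname{Var}R_t\le n\psi(t). \tag{13}$$

Set $r^2=2(1-\eta)\log n$, $r'=r-3/r^2$, and $K=n\psi(r)$. Since $\psi(t)\sim\sqrt{2/\pi}\,e^{-t^2/2}/t$, we have $K=n^{\eta+o(1)}$ and $\psi(r')/\psi(r)\to1$.

(Step 2) We claim that there are $\epsilon_n\to0$, independent of $N$ and the $B_k$, such that every unit vector $u$ satisfies
$$\mathbb P\big(R_r(g)>(1+\eta)K\bigm||u^\top g|\ge r\big)\le\epsilon_n. \tag{14}$$
Let $s=u^\top g$, let $s'$ be an independent standard normal variable, and put $g'=g+(s'-s)u$. Then $g'$ is standard Gaussian and independent of $s$. Given $|s|\ge r$, the event $|s-s'|>3r$ has probability at most $\psi(2r)/\psi(r)+\psi(r)=o(1)$.

Because $\sum e_{ki}(u_{ki}^\top u)^2\le1$, the indices with $|u_{ki}^\top u|>r^{-3}$ have total weight at most $r^6$. For all other indices, $|s-s'|\le3r$ implies $|u_{ki}^\top(g-g')|\le3/r^2$. On that event,
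$$R_r(g)\le r^6+R_{r'}(g').$$
Now $r^6=o(K)$ and $n\psi(r')=(1+o(1))K$. Chebyshev's inequality and (13) prove (14).

(Step 3) Define
$$w_k=\frac{1}{(1+\eta)K}\sum_ie_{ki}\mathbf 1\{|u_{ki}^\top g|\ge r\},\qquad
p_k=w_k\mathbf 1\{w_0+\dots+w_k\le1\}.$$
These weights have the required dependence and sum to at most one. Also, $p_k=w_k$ whenever $R_r(g)\le(1+\eta)K$.

Fix $y\in\mathbb R^n$ and a unit vector $u$, and let $\mathbb E_u$ denote expectation given $|s|\ge r$. The variable $Y=y^\top g$ is $(y^\top u)s$ plus an independent centered Gaussian. Thus $\mathbb E_uY^2\ge r^2(y^\top u)^2$. Since $s$ is conditionally symmetric and $\mathbb E_us^4/(\mathbb E_us^2)^2\to1$, expanding the fourth power gives $\mathbb E_uY^4\le3(\mathbb E_uY^2)^2$ for large $n$. The Cauchy–Schwarz inequality and (14) yield
$$\mathbb E_u\big[Y^2\mathbf 1\{R_r\le(1+\eta)K\}\big]\ge(1-\sqrt{3\epsilon_n})\,r^2(y^\top u)^2.$$
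Applying this to each $u_{ki}$ and using $\psi(r)/K=1/n$, we obtain
$$\mathbb E_g[p_k(y^\top g)^2]\ge\frac{(1-\sqrt{3\epsilon_n})r^2}{(1+\eta)n}\,y^\top B_ky.$$
The coefficient is at least $\gamma$ for large $n$. ∎

*Proof of Theorem 4.2.* Letting $a\to\infty$ in Theorem 5.1 gives $C_n^2\ge n/(2\log(2n)+2)$. For the upper bound, assume (11), take $n\ge n_0(\eta)$, and put $M_k=A_{k,0}^\top A_{k,0}$ and $c=a^2/\gamma$.

(Step 1) Suppose that $V_0,\dots,V_N\succeq0$ are adapted and $\sum_kV_k\preceq X$ for a deterministic matrix $X$. We claim that
$$\mathbb E\sum_k\operatorname{tr}(V_kM_k)\le c\operatorname{tr}X. \tag{15}$$
By adding $\epsilon I$ and passing to the limit, we may assume $X\succ0$. Apply Lemma B.1 along each sample path to $B_k=X^{-1/2}V_kX^{-1/2}$. For every fixed $g$, the weights $p_k(g)$ are adapted. Tonelli's theorem and (12) give
$$\gamma\,\mathbb E\sum_k\operatorname{tr}(V_kM_k)
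\le\mathbb E_g\mathbb E\sum_kp_k(g)\,g^\top X^{1/2}M_kX^{1/2}g
\le a^2\operatorname{tr}X.$$

(Step 2) Fix $N$. Consider tuples $(Y_0,\dots,Y_N,C)$ of symmetric matrices with $Y_k\in L^1(\mathcal G_k)$ and $C$ deterministic. Let $\mathcal K$ be the convex cone of those tuples for which some integrable $Z\succeq0$ satisfies
$$Y_k\preceq\mathbb E[Z\mid\mathcal G_k]\quad(k\le N),\qquad \mathbb EZ\preceq C.$$
We show that $(M_0,\dots,M_N,cI)$ lies in the closure of $\mathcal K$. Otherwise, the Hahn–Banach theorem gives bounded adapted $V_k$ and a deterministic $X$ such that
$$\mathbb E\sum_k\operatorname{tr}(V_kY_k)-\operatorname{tr}(XC)$$
is nonpositive on $\mathcal K$ and positive at that point. The choices $Z=0$, $C=0$, $Y_k\preceq0$ show that $V_k\succeq0$. The choices $Y_k=\mathbb E[Z\mid\mathcal G_k]$, $C=\mathbb EZ$ show that $\sum_kV_k\preceq X$. This contradicts (15).

Take a sufficiently close element of $\mathcal K$, and add $\sum_k\|M_k-Y_k\|I$ to its matrix $Z$. Then $W_k^N=\mathbb E[Z\mid\mathcal G_k]$, $k\ge0$, is a positive semidefinite martingale with
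$$W_k^N\succeq M_k\quad(k\le N),\qquad W_0^N\preceq(c+1/N)I.$$

(Step 3) Komlós's theorem [15] states that every $L^1$-bounded sequence has a subsequence all of whose further subsequences converge almost surely in Cesàro mean to one integrable limit. For each $k$, the entries of $W_k^N$ are bounded in $L^1$. A diagonal argument gives a subsequence whose Cesàro means converge for every $k$, say to $\tilde W_k$.

We have $\tilde W_k\succeq M_k$ and $\tilde W_0\preceq cI$. The conditional Fatou lemma, applied to quadratic forms, shows that $\tilde W$ is a supermartingale. Hence
$$W_k=\lambda^{2k}\hat P(x_0)^{1/2}\tilde W_k\hat P(x_0)^{1/2}$$
satisfies (5) with $\kappa^2=a^2/\gamma$. Since $\eta$ is arbitrary, the theorem follows. ∎

## Appendix C: Proofs of Theorem 4.3 and Corollary 4.4

Put $\nu=2n-1$. The next lemma bounds each decrement of a positive definite sequence by the increments so far, with weights that do not look ahead.

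**Lemma C.1.** Let $X_0,\dots,X_N\succ0$ satisfy $X_k=X_{k-1}+U_k-V_k$ with $U_k,V_k\succeq0$. Put $U_0=X_0$ and $V_0=0$. There are scalars $p_{kj}\ge0$, $0\le j\le k\le N$, such that
$$V_k\preceq\nu^2\sum_{j\le k}p_{kj}U_j,\qquad \sum_{k=j}^Np_{kj}\le1.$$
Moreover, $p_{kj}$ is a continuous function of $(U_i,V_i)_{i\le k}$.

*Proof.* (Step 1) Interpolate $X$ linearly, and put $U(t)=U_k$, $V(t)=V_k$ on $(k-1,k]$. Let
$$\dot L=\tfrac12\dot XX^{-1}L,\qquad L(0)=X_0^{1/2}.$$
Both $LL^\top$ and $X$ solve $\dot Y=\frac12(\dot XX^{-1}Y+YX^{-1}\dot X)$ with the same initial value, so they coincide. Define $u=L^{-1}UL^{-\top}$ and $v=L^{-1}VL^{-\top}$. Then $\dot L=\frac12L(u-v)$.

For $s\le t$, let $T(t,s)$ be the transition matrix of $\dot z=-\frac12(u+v)z$. Since $\partial_sT=\frac12T(u+v)(s)$, we have $\partial_s[T(t,s)L(s)^\top]=T(t,s)u(s)L(s)^\top$. Therefore
$$L(t)^\top=T(t,0)L(0)^\top+\int_0^tT(t,s)u(s)L(s)^\top ds. \tag{16}$$

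(Step 2) Take a singular value decomposition $T(t,s)=\sum_i\sigma_il_ir_i^\top$, and put
$$\alpha=e^{-\int_s^t\operatorname{tr}u},\qquad \beta=e^{-\int_s^t\operatorname{tr}v},\qquad D=\det T=\sqrt{\alpha\beta}.$$
Since $u+v\succeq0$, all $\sigma_i$ lie in $(0,1]$, and so $\sigma_i\ge D$. The positive numbers $g_i=\sigma_i-D+\beta$ and $h_i=\sigma_i-D+\alpha$ satisfy
$$g_ih_i\ge(\sigma_i-D)^2+2D(\sigma_i-D)+D^2=\sigma_i^2. \tag{17}$$
Define
$$p(t,s)=\sum_ig_i\,l_i^\top v(t)l_i,\qquad q(t,s)=\sum_ih_i\,r_i^\top u(s)r_i.$$
These do not depend on the chosen decomposition. For example, $p=\operatorname{tr}\big[v(t)\big((TT^\top)^{1/2}+(\beta-D)I\big)\big]$.

On invertible matrices, the nuclear norm is smooth, with differential $\sum_il_i^\top(dT)r_i$. Consider the nonnegative functions
$$\Psi=2\|T\|_*-2D+\beta,\qquad \tilde\Psi=2\|T\|_*-2D+\alpha.$$
Both equal $\nu$ when $s=t$. Away from integer times,
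$$-\partial_t\Psi=\sum_i(\sigma_i-D)\,l_i^\top(u+v)(t)\,l_i+\beta\operatorname{tr}v(t)\ge p,$$
$$\partial_s\tilde\Psi=\sum_i(\sigma_i-D)\,r_i^\top(u+v)(s)\,r_i+\alpha\operatorname{tr}u(s)\ge q.$$
Integration gives
$$\int_s^Np(t,s)\,dt\le\nu,\qquad \tilde\Psi(t,0)+\int_0^tq(t,s)\,ds\le\nu. \tag{18}$$

(Step 3) By (17) and the Cauchy–Schwarz inequality,
$$\|v(t)^{1/2}Tu(s)^{1/2}\|\le\sum_i\sigma_i|v(t)^{1/2}l_i|\,|u(s)^{1/2}r_i|\le\sqrt{pq}.$$
Similarly, since $\max_ih_i\le\tilde\Psi$, every vector $z$ satisfies
$$|v(t)^{1/2}Tz|\le\sum_i\sigma_i|v(t)^{1/2}l_i|\,|r_i^\top z|\le\sqrt{p\tilde\Psi}\,|z|.$$
Multiply (16) by $v(t)^{1/2}$ and apply it to a vector $y$. We obtain
$$\sqrt{y^\top V(t)y}\le\sqrt{\tilde\Psi(t,0)\,p(t,0)\,y^\top U_0y}+\int_0^t\sqrt{q(t,s)\,p(t,s)\,y^\top U(s)y}\;ds.$$
The Cauchy–Schwarz inequality and the second bound in (18) now give
$$V(t)\preceq\nu\Big(p(t,0)U_0+\int_0^tp(t,s)U(s)\,ds\Big).$$
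Integrate over $(k-1,k]$. This proves the matrix inequality with $p_{00}=0$ and, for $1\le j\le k$,
$$p_{k0}=\frac1\nu\int_{k-1}^kp(t,0)\,dt,\qquad
p_{kj}=\frac1\nu\int_{k-1}^k\int_{j-1}^{\min(j,t)}p(t,s)\,ds\,dt.$$
The first bound in (18) gives $\sum_kp_{kj}\le1$. The construction of $p_{kj}$ uses only the data on $[0,k]$. Continuity follows from the continuous dependence of linear differential equations on their coefficients. ∎

*Proof of Theorem 4.3.* Put $\kappa=\nu a$. Let $\mathcal C$ be the set of adapted sequences with $I\preceq Q_k\preceq\kappa^2I$. It suffices to find $Q\in\mathcal C$ with
$$\mathbb E[A_k^\top Q_{k+1}A_k\mid\mathcal G_k]\preceq Q_k, \tag{19}$$
because $P_k=\hat P(x_k)^{1/2}Q_k\hat P(x_k)^{1/2}$ then satisfies (3).

(Step 1) Call $X$ a *test* if it is a bounded adapted positive semidefinite sequence that vanishes from some deterministic time $N$ on. Put
$$\Delta_0=X_0,\qquad \Delta_k=X_k-A_{k-1}X_{k-1}A_{k-1}^\top,\qquad
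\ell(Q,X)=\sum_{k=0}^N\mathbb E\operatorname{tr}(Q_k\Delta_k).$$
By (11), $\mathbb E[\|A_k\|^2\mid\mathcal G_k]\le na^2$, so each $\Delta_k$ is integrable. Condition (19) is equivalent to $\ell(Q,X)\ge0$ for all tests.

The set $\mathcal C$ is convex and compact in the product of the weak-star topologies of $L^\infty(\mathcal G_k)$, and $\ell(\cdot,X)$ is continuous. Suppose that (19) has no solution. By compactness, finitely many tests $X^1,\dots,X^r$ already exclude every $Q$. The compact convex set of vectors $(\ell(Q,X^i))_{i\le r}$ is then disjoint from the nonnegative orthant. Separation gives a nonnegative combination $X$ of these tests with $\max_{Q\in\mathcal C}\ell(Q,X)<0$.

Let $U_k$ and $V_k$ be the positive and negative parts of $\Delta_k$. Choosing $Q_k$ equal to $\kappa^2$ on the range of $U_k$ and to $1$ on its orthogonal complement gives
$$\kappa^2\,\mathbb E\sum_{k\le N}\operatorname{tr}U_k<\mathbb E\sum_{k\le N}\operatorname{tr}V_k. \tag{20}$$
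We show that this is impossible.

(Step 2) For $\epsilon\in(0,1)$, put $A_k^\epsilon=A_k+\epsilon I$ for $k<N$, and $X_k^\epsilon=X_k+\epsilon I$ for $k\le N$. Define $A_{k,j}^\epsilon,\Delta_k^\epsilon,U_k^\epsilon,V_k^\epsilon$ accordingly. Each sample path has at most $nN$ values of $\epsilon$ for which some $A_k^\epsilon$ is singular. Thus, outside a countable set of $\epsilon$, all these matrices are almost surely invertible. As $\epsilon\to0$, $U_k^\epsilon\to U_k$ and $V_k^\epsilon\to V_k$ in $L^1$.

Let $\Gamma_j=\prod_{i=j}^{N-1}(1+\|A_i\|)$. The matrices $A_{k,j}$ and $A_{k,j}^\epsilon$ have norm at most $\Gamma_j$ and differ by at most $\epsilon\Gamma_j$. Also, $\mathbb E[\Gamma_j^2\mid\mathcal G_j]\le(2+2na^2)^N$. Hence (12) holds for $A^\epsilon$ with $a^2$ replaced by
$$a_\epsilon^2=a^2+2\epsilon(2+2na^2)^N.$$

(Step 3) Pull $X_k^\epsilon,U_k^\epsilon,V_k^\epsilon$ back to time zero by the congruence $Y\mapsto(A_{k,0}^\epsilon)^{-1}Y(A_{k,0}^\epsilon)^{-\top}$. The resulting adapted sequences satisfy the hypotheses of Lemma C.1 along almost every sample path. After undoing the congruence, we obtain $\mathcal G_k$-measurable weights with $\sum_kp_{kj}\le1$ and
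$$V_k^\epsilon\preceq\nu^2\sum_{j\le k}p_{kj}A_{k,j}^\epsilon U_j^\epsilon(A_{k,j}^\epsilon)^\top.$$
Take traces and sum over $k$. Since $U_j^\epsilon\succeq0$ is $\mathcal G_j$-measurable, (12) gives
$$\mathbb E\sum_k\operatorname{tr}V_k^\epsilon\le\nu^2a_\epsilon^2\,\mathbb E\sum_j\operatorname{tr}U_j^\epsilon.$$
Letting $\epsilon\to0$ contradicts (20). The metric therefore exists. The stated equivalence follows from Theorem 4.1 and the observation after Definition 3.3. ∎

*Proof of Corollary 4.4.* Form a directed graph on the triples $(k,x,\hat\xi)$. Its edges lead to $(k+1,f_k(x,j),\hat\xi j)$ for the modes $j$ of positive conditional probability. By injectivity, each node has at most one predecessor. At each node, the allowed matrices form a compact set, and the contraction inequality is a closed condition on finitely many of these matrices.

Given finitely many nodes, discard those that are proper descendants of another. The remaining nodes have disjoint descendant trees, and Theorem 4.3 solves all the inequalities on each tree. Thus every finite set of inequalities is solvable. Tychonoff's theorem gives a simultaneous solution. ∎

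## Appendix D: Proof of Theorem 4.5

Put $\theta=\lambda^2/\mu^2$ and $\hat P_k=\hat P(x_k)$. Lemma A.1, applied after restarting at $k$, gives
$$\mathbb E_0[\Phi_{i,k}^\top\hat P_i\Phi_{i,k}\mid\mathcal G_k]\preceq a^2\lambda^{2(i-k)}\hat P_k\qquad(i\ge k).$$
If $\theta a^2\le1$, take $P_k=\hat P_k$. Otherwise, use the series from [1],
$$G_k=\mathbb E_0\Big[\sum_{i\ge k}\mu^{-2(i-k)}\Phi_{i,k}^\top\hat P_i\Phi_{i,k}\Bigm|\mathcal G_k\Big].$$
It satisfies
$$\hat P_k\preceq G_k\preceq\Big(1+\frac{\theta a^2}{1-\theta}\Big)\hat P_k,\qquad
\mathbb E_0[J_k^\top G_{k+1}J_k\mid\mathcal G_k]=\mu^2(G_k-\hat P_k).$$
Set $c=\theta a^2-1$ and $P_k=(\hat P_k+cG_k)/(1+c)$. This has the form (4), and
$$\mathbb E_0[J_k^\top P_{k+1}J_k\mid\mathcal G_k]\preceq\mu^2\,\frac{(1+c)\hat P_k+c(G_k-\hat P_k)}{1+c}=\mu^2P_k.$$
Finally, $\hat P_k\preceq P_k\preceq\big(1+\frac{c}{1-\theta}\big)\hat P_k$, and $1+\frac{c}{1-\theta}=\frac{\theta(a^2-1)}{1-\theta}$ is the value in (6). ∎

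## Appendix E: Proofs of the Lower Bounds

*Proof of Theorem 5.1.* (Step 1) The estimate is immediate if $\tau=k_0$ or $k_0\notin\{0,\dots,n-1\}$. In the remaining case, $\tau>k_0$ surely, because $\mathcal G_{k_0}$ is trivial. Let $l=n-k_0$, and let $y$ consist of the first $l$ coordinates of the initial difference. Put
$$O=\tilde O_1\cdots\tilde O_l,\qquad \tilde O_i=\operatorname{diag}(O_i,I_{l-i}).$$
This matrix is Haar distributed.

Divide the difference at time $k$ by $\lambda^{k-k_0}$. After the step that uses $O_i$, it consists of a part in the first $i-1$ coordinates, the $i$th coordinate $\beta\sqrt l\,(Oy)_i$, and zeros. By the scaling in $D_i$, the squared norm of the first part is a nonnegative supermartingale starting from $|y|^2$. The expected squared norm at $\tau$ is therefore at most
$$|y|^2+\beta^2l\,\mathbb E\max_i(Oy)_i^2=(1+\beta^2m_l)|y|^2\le a^2|y|^2.$$
The equality uses the independence of the length and direction of a Gaussian vector.

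(Step 2) Take $k_0=0$ and a certificate $W$, and put $\tilde W_k=\lambda^{-2k}W_k$. Let $u_k^\top$ be row $n-k$ of $O$. The vectors $u_0,\dots,u_{n-1}$ are orthonormal, $u_k$ is $\mathcal G_{k+1}$-measurable, and (5) gives $\tilde W_{k+1}\succeq\beta^2n\,u_ku_k^\top$.

The projection $\Pi_k=I-\sum_{j<k}u_ju_j^\top$ is $\mathcal G_k$-measurable. Hence
$$\mathbb E\operatorname{tr}(\Pi_k\tilde W_k)\ge\mathbb E\operatorname{tr}(\Pi_k\tilde W_{k+1})\ge\mathbb E\operatorname{tr}(\Pi_{k+1}\tilde W_{k+1})+\beta^2n.$$
Summing over $0\le k<n$ yields $n\kappa^2\ge\operatorname{tr}W_0\ge\beta^2n^2$. ∎

*Proof of Proposition 5.2.* (Step 1) For $t>1$, put $r_i=1-t^{-2i}$, $z_i=1-t^{-2i-1}$, and $R=\operatorname{diag}(r_1,\dots,r_n)$. Let $b$ be the vector of ones. Let $c_n=1$ and $c_i=2(-1)^{n-i}$ for $i<n$. The tail sums of $c$ are $\pm1$, and $r_i^k$ is nondecreasing in $i$. Summation by parts gives $\sup_{k\ge0}|c^\top R^kb|=1$.

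Define
$$B(z)=\prod_{i=1}^{n-1}\frac{z-z_i}{1-z_iz}.$$
As $t\to\infty$, $B(r_i)\to(-1)^{n-i}$, so $c^\top B(R)b\to2n-1$. If $F$ is a contraction for an inner product norm $|\cdot|_P$, then so is $B(F)$. This follows factor by factor from
$$|(I-z_iF)x|_P^2-|(F-z_iI)x|_P^2=(1-z_i^2)(|x|_P^2-|Fx|_P^2).$$

(Step 2) For $\delta>0$ and $\rho\ge1$, put $G=(cc^\top+\delta I)^{1/2}$ and $H=(bb^\top+\delta I)^{1/2}$. Consider $x_{k+1}=\lambda A_kx_k$ with
$$A_k=\rho GH\quad(k\text{ even}),\qquad A_k=\rho^{-1}H^{-1}RG^{-1}\quad(k\text{ odd}).$$
Products from an even time to an odd time equal $\rho GR^iH$. All other products are bounded independently of $\rho$. For large $\rho$, the system is thus UIES at stopping times with $a=\rho\gamma_\delta$, where $\gamma_\delta=\sup_i\|GR^iH\|\to1$ as $\delta\to0$.

Given an adapted metric with $(\kappa,\lambda)$, take expectations, and let $P$ be a limit point of the Cesàro means of its even-time matrices. With $F=H^{-1}RH$, (3) gives
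$$F^\top PF\preceq P,\qquad \rho^2HG^2H\preceq P\preceq\kappa^2I.$$
The vector $w=H^{-1}b$ has norm at most one. Therefore
$$\rho|c^\top B(R)b|\le\rho|GHB(F)w|\le|B(F)w|_P\le|w|_P\le\kappa.$$
Taking $t$ large, then $\delta$ small, and then $\rho$ large forces $\kappa/a>C$. ∎

*Proof of Proposition 5.3.* If the previous mode is $2$, the next state is zero. Otherwise, only the mode words $1\cdots11$ and $1\cdots12$ give a nonzero state after $i\ge1$ steps. Each has probability $2^{-i}$. Their squared gains are $2^i\lambda^{2i}$ and $2^i(a^2-1)\lambda^{2i}$. Thus the mean squared gain is $a^2\lambda^{2i}$.

Start at time zero with $x_0=1$ and previous mode $1$. Stop immediately after the first use of mode $2$, or at time $N$ if that is earlier. For $\mu\in[\lambda,1)$, Theorem 4.1 gives
$$\kappa^2\ge\mathbb E_0[\mu^{-2\tau}x_\tau^2]\ge(a^2-1)\sum_{i=1}^N(\lambda/\mu)^{2i}.$$
Let $N\to\infty$, and note that (5) also forces $\kappa\ge1$. ∎

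*Proof of Proposition 5.4.* Every product of $i\ge1$ system matrices has norm $a\lambda^i$. Hence (2) holds at all bounded stopping times, and Theorem 4.3 gives the adapted metric.

Along the zero trajectory, independence makes every metric of the form (4) deterministic. With $\theta=\lambda^2/\mu^2$, the $(1,1)$ entry of the contraction inequality at rate $\mu$ gives
$$(P_k)_{11}\ge\theta\big[(P_{k+1})_{11}+(a^2-1)(P_{k+1})_{22}\big]\ge\theta\big[(P_{k+1})_{11}+a^2-1\big].$$
Iteration yields $\kappa^2\ge(a^2-1)\sum_{i\ge1}\theta^i$. Together with $\kappa\ge1$, this proves the bound for $\mu>\lambda$. For $\mu=\lambda$, the series diverges. ∎
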